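\documentclass[letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\loc}[1]{\|#1\|_{\mathrm{loc}}}

\title{Tight quantum lower bounds for counting graph components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call an oracle for a hidden graph \emph{local} if each answer is a sum of terms, each depending on the neighborhood of one vertex. Examples include edge-counting, cut, matrix-vector and vertex-neighborhood queries, and all linear sketches over finite groups.
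We prove that a quantum algorithm must exchange $\Omega(n\log n)$ qubits with any local oracle to decide whether an $n$-vertex graph has one component or two, even if the graph is one cycle or two equal cycles. Up to a constant, this is the information needed to learn an arbitrary partition of the vertices.
It follows that connectivity requires $\Omega(\log n)$ quantum cut queries. This improves on the known bound of $\Omega(1)$, and is tight for planar graphs and other sparse classes.
It also follows that the quantum communication complexity of connectivity with edge deletions is $\Theta(n\log n)$, with unlimited entanglement and interaction. Without deletions, we prove the same bound for finding the sizes of the components.
\end{abstract}

\section{Introduction}

\subsection{Background and Applications}

Let $G=(V,E)$ be a hidden simple graph on $n$ vertices, accessible only through an oracle. A learner may want the partition of $V$ into connected components, or only the number of components. The first answer can take $\Theta(n\log n)$ bits to write down, while the second takes $O(\log n)$. Reyzin and Srivastava~\cite{RS07} asked whether some oracle makes counting cheaper than learning.

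Liu and Mukherjee~\cite{LM22} found one. They determined the exact cost of learning with the membership oracle $\alpha(u,v)$, which tells whether $u$ and $v$ share a component. They then showed that the oracle $\alpha_m(u,S)$, which tells whether $u$ shares a component with a vertex of $S$, counts $k$ components in $O(n)$ queries but needs $\Theta(n\log k)$ queries to learn them.

However, $\alpha$ and $\alpha_m$ already know the components. An experiment or a sketch of a network usually measures edges. Standard examples are the \emph{edge-counting} query $e(S)$, the number of edges inside $S$; the \emph{cut} query $\cut(S)$, the number of edges leaving $S$; and the \emph{vertex-neighborhood} query $\beta(u,S)$ of~\cite{LM22}, which tells whether $u$ has a neighbor in $S$. Liu and Mukherjee also asked for oracles that take advantage of small separators. We study whether any measurement of edges can count components below the information cost of learning them. We allow quantum queries, and our graphs have separators of size two.

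Quantum queries help a great deal here. The best randomized bound for learning the components with cut queries is $O(n)$, due to Apers et al.~\cite{AEG22}. Lee, Santha and Zhang~\cite{LSZ21} decided connectivity with $O(\log^6 n)$ quantum cut queries, and Auza and Lee~\cite{AL21} reduced this to $O(\log^5 n)$. The bounded-error lower bounds recorded in~\cite[Table 1]{AEG22} are $\Omega(n/\log n)$ for randomized algorithms and only $\Omega(1)$ for quantum ones. For adjacency lists, D\"urr et al.~\cite{DHHM06} proved that the quantum complexity is $\Theta(n)$.

Bounds that cover many oracles at once usually come from two-party communication. When the edges are divided between the parties, connectivity needs $\Theta(n\log n)$ bits deterministically~\cite{HMT88}. Zhang~\cite{Z26} recently proved the same bound for nondeterministic protocols, improving on Raz and Spieker~\cite{RS95}, and proved $\Omega((n/t)\log n)$ for randomized protocols with $t$ rounds. For bounded-error quantum protocols, the best bound we know is the $\Omega(n)$ of Ivanyos et al.~\cite{IKL12}. A single quantum cut query already carries $n$ qubits, so this says nothing about such queries.

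\subsection{Our Results}

All algorithms and protocols may err with probability $1/3$. We write $N(v)$ for the neighborhood of $v$ in $G$.

\subsubsection{Local oracles}

\begin{defn}
A \emph{local oracle} consists of a finite set $Z$ of queries, a finite abelian group $H$ of answers, and arbitrary functions $\phi_{z,v}\colon 2^V\to H$. Its answer to $z\in Z$ is
\[
\cO(z)=\sum_{v\in V}\phi_{z,v}(N(v)).
\]
A quantum query applies the map $|z,h\rangle\mapsto|z,h+\cO(z)\rangle$. The \emph{width} of the oracle is $b=\log_2(|Z||H|)$, the number of qubits on which a query acts.
\end{defn}

Every linear function of the edge set is local, since we can assign each edge to its smaller endpoint. Edge-counting queries, cut queries and products with the adjacency matrix modulo $2$ are thus local oracles of width $O(n)$. Nonlinear oracles such as $\beta$ and sorted adjacency lists are local too. The following is our main theorem.

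\begin{thm}\label{thm:main}
Fix a local oracle of width $b$ with answer group $H$. Suppose that $G$ is either an $n$-cycle or a union of two cycles of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. To decide which is the case,
\begin{itemize}
\item a quantum algorithm needs $\Omega(n\log n/b)$ queries;
\item a randomized algorithm needs $\Omega(n\log n/\log|H|)$ queries, however large $Z$ is.
\end{itemize}
The same bounds hold for computing $\alpha(u,v)$ for one fixed pair $u\ne v$.
\end{thm}

\begin{rmk}
The bounds are attained for every $b$ between a suitable multiple of $\log n$ and $n\log n$. An oracle that lists two neighbors for each vertex in a block of $\Theta(b/\log n)$ vertices reveals all of $G$ in $O(n\log n/b)$ queries. Thus one membership bit needs as much traffic with the oracle as the whole graph.
\end{rmk}

\subsubsection{Edge-counting, cut and vertex-neighborhood queries}

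Call a graph \emph{$\delta$-sparse} if each of its subgraphs has at most $\delta$ edges per vertex. Planar graphs, proper minor-closed classes and classes of bounded expansion are $\delta$-sparse for a constant $\delta$.

\begin{thm}\label{thm:oracles}
Deciding connectivity, counting the components and learning the components each have complexity
\begin{enumerate}
\item $\Theta(\log n)$ with quantum edge-counting or cut queries on $\delta$-sparse graphs, for every fixed $\delta\ge1$;
\item $\Theta(n)$ with randomized edge-counting or cut queries on all graphs;
\item $\Theta(n\log n)$ with randomized $\beta$-queries on all graphs.
\end{enumerate}
\end{thm}

In these settings the question of Reyzin and Srivastava has a negative answer.

\subsubsection{Two-party communication}

In the \emph{deletion model}, Alice holds a set $E_A$ of inserted edges, Bob holds a set $E_B\subseteq E_A$ of deleted edges, and $E=E_A\setminus E_B$. This is the two-party form of a dynamic graph stream~\cite{AGM12}. Quantum protocols may use any prior entanglement and any number of rounds.

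\begin{thm}\label{thm:deletion}
In the deletion model, deciding connectivity and counting the components have quantum communication complexity $\Theta(n\log n)$. Hence a $p$-pass quantum algorithm for connectivity in dynamic streams needs $\Omega((n/p)\log n)$ qubits of memory.
\end{thm}

In the \emph{union model} we have $E=E_A\cup E_B$. We do not settle connectivity there, but we obtain the tight bound for a task between counting and learning, whose answer has only $O(\sqrt n)$ bits.

\begin{thm}\label{thm:sizes}
In the union model, computing the multiset of component sizes has quantum communication complexity $\Theta(n\log n)$, even when all components are paths.
\end{thm}

The idea behind Theorem~\ref{thm:main} is that a cheap algorithm has almost no correlation with the sign of a large permutation. We use signs to build a polynomial whose value at $1$ is proportional to the advantage of the algorithm, and whose high coefficients are therefore negligible. The cycle statistics of a random permutation make this polynomial small on a circle just inside the unit disc. Having low degree, it is then small at $1$.

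Section~\ref{sec:local} proves Theorems~\ref{thm:main} and~\ref{thm:oracles}. Section~\ref{sec:comm} proves Theorems~\ref{thm:deletion} and~\ref{thm:sizes}. Section~\ref{sec:conclusion} lists what remains open.

\section{Graph components and local oracles}\label{sec:local}

\subsection{Preliminaries}

\subsubsection{The local norm}

We measure an algorithm by a variant of the Fourier $\ell_1$ norm of its acceptance probability. Norms of this kind are a standard lower bound tool~\cite{LeeS09}.

\begin{defn}
A \emph{local product} is a function $\Phi(G)=\prod_{v}f_v(N(v))$, where the $f_v$ are complex-valued and $|f_v|\le1$. For a function $g$ on a family of graphs with vertex set $V$, let $\loc{g}$ be the infimum of $\sum_i|c_i|$ over all ways to write $g=\sum_ic_i\Phi_i$ on that family with local products $\Phi_i$.
\end{defn}

Local products are closed under multiplication and conjugation. In particular, $\loc{gg'}\le\loc{g}\loc{g'}$.

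\begin{prop}\label{prop:norm}
Let $g(G)$ be the acceptance probability of an algorithm making at most $T$ queries to a local oracle. Then $\loc{g}\le2^{bT}$ if the algorithm is quantum, and $\loc{g}\le|H|^T$ if it is randomized.
\end{prop}

\begin{proof}
For each query $z$ and character $\chi$ of $H$, the function $G\mapsto\chi(\cO(z))$ is a local product. In the Fourier basis of the answer register, a quantum query therefore equals $\sum_{i=1}^{2^b}\Phi_i(G)\Pi_i$. Here the $\Phi_i$ are local products, and the $\Pi_i$ are fixed orthogonal projections summing to the identity.

Defer all measurements to the end and expand each query. The final state is $\sum_I\Phi_I(G)\psi_I$, with $2^{bT}$ local products $\Phi_I$ and vectors $\psi_I$ independent of $G$. Applying a unitary, or splitting a vector by the $\Pi_i$, preserves the total squared norm. Thus $\sum_I\|\psi_I\|^2=1$. Expanding the squared norm of the accepted part gives
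\[
\loc{g}\le\Big(\sum_I\|\psi_I\|\Big)^2\le2^{bT}.
\]

The indicator of $\cO(z)=h$ is the average of $\chi(\cO(z))\overline{\chi(h)}$ over $\chi$, and has norm at most $1$. Hence so does the indicator of each leaf of a decision tree. There are at most $|H|^T$ leaves, and a randomized algorithm is a mixture of such trees.
\end{proof}

\subsubsection{Three classical facts}

\begin{fact}[Hadamard's inequality]\label{fact:had}
A $j\times j$ matrix with entries of modulus at most $1$ has determinant of modulus at most $j^{j/2}$.
\end{fact}

\begin{fact}[Exponential formula]\label{fact:exp}
Given weights $w_1,w_2,\ldots$, let $h_k=\E\prod_\gamma w_{|\gamma|}$, where $\gamma$ runs over the cycles of a uniform permutation of $k$ points, and let $h_0=1$. Then $\sum_kh_kx^k=\exp\big(\sum_mw_mx^m/m\big)$.
\end{fact}

\begin{fact}[Maximum principle]\label{fact:max}
If $R$ is a polynomial of degree at most $m$ and $0<s<1$, then $|R(1)|\le s^{-m}\max_{|t|=s}|R(t)|$.
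\end{fact}

\subsection{One cycle or two}

The main step concerns permutations. Let $\mathcal C_1\subseteq S_r$ be the set of $r$-cycles. Let $\mathcal C_2$ be the set of permutations with exactly two cycles, one containing $1$ and the other containing $2$. Multiplication by the transposition $(1\,2)$ is a bijection between these sets, so each has $(r-1)!$ elements.

\begin{prop}\label{prop:key}
Let $r\ge3$, and suppose that $g\colon S_r\to[0,1]$ is a linear combination of functions
\[
\sigma\mapsto\prod_{i=1}^rW_{i,\sigma(i)},\qquad |W_{ij}|\le1,
\]
with coefficients of total modulus at most $\Lambda$. Let $\mu_1$ and $\mu_2$ be the averages of $g$ on $\mathcal C_1$ and $\mathcal C_2$. If $d\ge8$ is an integer with $(\sqrt d/e)^d\ge r^3\Lambda$, then
\[
|\mu_1-\mu_2|\le4\cdot10^5\,d/r.
\]
\end{prop}

Our proof reduces to a polynomial in one variable, in the spirit of the polynomial method~\cite{BBC01}. Write $c(\sigma)$ for the number of cycles of $\sigma$, and define
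\[
A_\sigma(t)=\sum_{\substack{U\supseteq\{1,2\}\\ \sigma(U)=U}}(-1)^{c(\sigma|_U)}\,t^{|U|},
\qquad
F(t)=\E_\sigma\big[g(\sigma)A_\sigma(t)\big]=\sum_{j=2}^ra_jt^j,
\]
where $\sigma$ is uniform in $S_r$. The same kind of signed sum underlies the formula of Goulden and Jackson~\cite{GJ81} for Hamiltonian cycles in terms of determinants and permanents.

Suppose that $\kappa\in\{1,2\}$ cycles of $\sigma$ meet $\{1,2\}$, and let $L$ be their total length. Each set $U$ above consists of these cycles and any collection of the others. Therefore
\begin{equation}\label{eq:product}
A_\sigma(t)=(-1)^\kappa\,t^L\prod_{\gamma\cap\{1,2\}=\emptyset}\big(1-t^{|\gamma|}\big).
\end{equation}
At $t=1$ this vanishes unless $\sigma\in\mathcal C_1\cup\mathcal C_2$, and so
\begin{equation}\label{eq:F1}
F(1)=(\mu_2-\mu_1)/r.
\end{equation}

First we show that $F$ is close to its truncation $P(t)=\sum_{j<d}a_jt^j$.

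\begin{clm}\label{clm:tail}
For $|t|\le1$ we have $|F(t)-P(t)|\le r^{-2}$.
\end{clm}

\begin{proof}
Fix a set $U$ of size $j$. The event $\sigma(U)=U$ has probability $1/\binom rj$. Given this event, the restrictions of $\sigma$ to $U$ and to its complement are independent and uniform. Also $(-1)^{c(\sigma|_U)}=(-1)^j\operatorname{sgn}(\sigma|_U)$. If $W_U$ is the principal submatrix of $W$ on $U$, Fact~\ref{fact:had} gives
\[
\Big|\E\Big[(-1)^{c(\sigma|_U)}\prod_iW_{i,\sigma(i)}\ \Big|\ \sigma(U)=U\Big]\Big|
\le\frac{|\det W_U|}{j!}\le\Big(\frac e{\sqrt j}\Big)^j.
\]
There are at most $\binom rj$ choices of $U$, so $|a_j|\le\Lambda(e/\sqrt j)^j$. Since $d>e^2$, for $j\ge d$ this is at most $\Lambda(e/\sqrt d)^d\le r^{-3}$. Summing over $j$ proves the claim.
\end{proof}

The next claim uses only the boundedness of $g$. Put $s=1-1/d$.

\begin{clm}\label{clm:circle}
For $|\theta|\le\pi$ we have $|F(se^{i\theta})|\le10\,d\,(1+d|\theta|)^3/r^2$.
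\end{clm}

\begin{proof}
Let $t=se^{i\theta}$ and $u=se^{-|\theta|}$. For $x\ge0$ we have $|1-e^{ix}|\le\min(2,x)\le3(1-e^{-x})$. Hence
\[
|1-t^m|\le(1-s^m)+s^m|1-e^{im\theta}|\le1+2s^m-3u^m=:w_m.
\]
For these weights, Fact~\ref{fact:exp} gives
\[
\sum_kh_kx^k=\frac{1-ux}{1-x}\cdot\frac{1-ux}{1-sx}\cdot\frac{1-ux}{1-sx}.
\]
Each factor has constant term $1$, and its other coefficients lie in $[0,1-u]$. The coefficients of each of the last two factors sum to
\[
K=\frac{1-u}{1-s},\qquad\text{where}\qquad 1\le K\le1+d|\theta|.
\]
For $k\ge1$, group the terms contributing to $h_k$ by the first factor that supplies a positive power of $x$. This yields
\[
h_k\le(1-u)(K^2+K+1)\le3K^3/d.
\]

For $2\le l\le r$, choosing the $l$ points on the cycles through $1$ and $2$ gives
\[
\Pr[L=l]=\binom{r-2}{l-2}\frac{2(l-1)!\,(r-l)!}{r!}=\frac{2(l-1)}{r(r-1)}.
\]
Given these cycles, $\sigma$ is uniform on the other $r-l$ points. By~\eqref{eq:product},
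\[
|F(t)|\le\sum_{l=2}^r\Pr[L=l]\,s^lh_{r-l}
\le\frac{6K^3}{d\,r(r-1)}\sum_{l\ge2}(l-1)s^l+\frac2r\,s^r.
\]
The last sum is $s^2/(1-s)^2\le d^2$, so the first term is at most $9dK^3/r^2$. Since $s^r\le e^{-r/d}\le d/(er)$, the second term is at most $d/r^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By the two claims, $|P(se^{i\theta})|\le11d(1+d|\theta|)^3/r^2$. We remove the dependence on $\theta$ using the polynomial
\[
D(t)=\frac1d\sum_{k=0}^{d-1}(t/s)^k.
\]
We have $D(1)\ge1$ and $|D(se^{i\theta})|\le\min\big(1,\pi/(d|\theta|)\big)$. Thus $(1+d|\theta|)\,|D(se^{i\theta})|\le1+\pi<5$.

The polynomial $PD^3$ has degree less than $4d$, and modulus at most $1375d/r^2$ on the circle $|t|=s$. As $s^{-d}\le4$, Fact~\ref{fact:max} shows that
\[
|P(1)|\le|P(1)D(1)^3|\le256\cdot1375\,d/r^2.
\]
The proposition now follows from Claim~\ref{clm:tail} and~\eqref{eq:F1}.
\end{proof}

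\subsection{Switching two paths}

We now pass from permutations to graphs. Suppose that $G$ contains vertex-disjoint paths $p_0p_1\cdots p_{\ell+1}$ and $q_0q_1\cdots q_{\ell+1}$, whose $2\ell$ inner vertices have degree $2$ in $G$. The \emph{switched graph} $G'$ is obtained by replacing the edges $p_\ell p_{\ell+1}$ and $q_\ell q_{\ell+1}$ with $p_\ell q_{\ell+1}$ and $q_\ell p_{\ell+1}$. A \emph{copy} of $G$ or $G'$ is obtained by permuting the names of the $2\ell$ inner vertices.

\begin{thm}\label{thm:switch}
There is a constant $c>0$ such that the following holds for all large $\ell$. Let $g$ be a $[0,1]$-valued function on the graphs with the same vertex degrees as $G$. If $g\ge2/3$ on all copies of one of $G,G'$, and $g\le1/3$ on all copies of the other, then $\loc{g}\ge\ell^{c\ell}$.
\end{thm}

\begin{proof}
By starting both paths up to five steps later, we may assume that $\ell=6(r-1)$. For each $\sigma\in S_r$ we build a graph $G_\sigma$.

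A \emph{track of order $w$} has vertices $x_1,\ldots,x_r,y_1,\ldots,y_r$. For each $i\ge3$, it joins $x_i$ to $y_i$ by a fixed path with $w-2$ new inner vertices. It also has the $r$ \emph{variable edges} $y_ix_{\sigma(i)}$. In total it has $w(r-2)+4$ vertices.

If $\sigma\in\mathcal C_1\cup\mathcal C_2$, the track consists of two paths, starting at $y_1$ and $y_2$. They end at $x_1$ and $x_2$ respectively if $\sigma\in\mathcal C_2$, and at $x_2$ and $x_1$ if $\sigma\in\mathcal C_1$. If the first uses $a$ variable edges, they have $w(a-1)+2$ and $w(r-a-1)+2$ vertices.

To make the two lengths equal, we use three tracks with the same $\sigma$. Tracks $A$ and $B$ have order $3$, and track $C$ has order $6$. Together they have $12(r-1)=2\ell$ vertices. Delete the edges of the two paths of $G$, place the tracks on the inner vertices, and add the fixed edges
\[
p_0y_1^A,\quad q_0y_2^A,\quad x_1^Ax_1^B,\quad x_2^Ax_2^B,\quad
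y_1^By_2^C,\quad y_2^By_1^C,\quad x_2^Cp_{\ell+1},\quad x_1^Cq_{\ell+1}.
\]
For every $\sigma\in S_r$, the resulting graph $G_\sigma$ is simple and has the same degrees as $G$.

Let $\sigma\in\mathcal C_1\cup\mathcal C_2$. The path from $p_0$ crosses $A$ from $y_1^A$, retraces the same route backwards in $B$ to $y_1^B$, and crosses $C$ from $y_2^C$. Its number of inner vertices is
\[
2\big(3(a-1)+2\big)+6(r-a-1)+2=\ell.
\]
It ends at $p_{\ell+1}$ if $\sigma\in\mathcal C_2$, and at $q_{\ell+1}$ if $\sigma\in\mathcal C_1$. The path from $q_0$ uses the other $\ell$ inner vertices. Hence $G_\sigma$ is a copy of $G$ in the first case and of $G'$ in the second. The function $\sigma\mapsto g(G_\sigma)$ therefore has $|\mu_1-\mu_2|\ge1/3$.

Each vertex of $G_\sigma$ meets at most one variable edge. So a local product $\prod_vf_v(N(v))$, evaluated on $G_\sigma$, is a constant of modulus at most $1$ times $\prod_iW_{i,\sigma(i)}$. Here $W_{ij}$ is the product, over the three tracks, of the values that $f_{y_i}$ and $f_{x_j}$ take when $\sigma(i)=j$.

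Take any representation of $g$ by local products, with coefficients of total modulus $\Lambda$, and let $d=\lfloor r/(2\cdot10^6)\rfloor$. The conclusion of Proposition~\ref{prop:key} would give $|\mu_1-\mu_2|\le1/5$. Its hypothesis on $d$ must therefore fail, and
\[
\Lambda>r^{-3}(\sqrt d/e)^d=\ell^{\Omega(\ell)}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Let $G$ consist of two cycles of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Choose one path in each, with $\ell=\lfloor n/2\rfloor-2$. Then $G'$ is an $n$-cycle. Moreover, $\alpha(p_0,q_0)$ is $0$ on every copy of $G$ and $1$ on every copy of $G'$.

An algorithm for either task can be run on any graph, and its acceptance probability $g$ always lies in $[0,1]$. Theorem~\ref{thm:switch} gives $\log\loc{g}=\Omega(n\log n)$, and Proposition~\ref{prop:norm} finishes the proof.\hfill$\Box$

\begin{rmk}
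A switch also turns two odd cycles into an even cycle, and a path together with a cycle into a path. The bounds of Theorem~\ref{thm:main} thus hold for bipartiteness, for the existence of a perfect matching, and for acyclicity.
\end{rmk}

\subsubsection{Proof of Theorem~\ref{thm:oracles}}

For edge-counting and cut queries we may take $H=\mathbb Z_{n^2}$ and $b=n+2\log_2n$. For $\beta$ we take $H=\mathbb Z_2$. Unions of cycles are $1$-sparse, so Theorem~\ref{thm:main} gives all three lower bounds for connectivity. It remains to learn the components within the stated bounds.

\begin{itemize}
\item \textbf{Part 1. Quantum queries.} We use the Fourier sampling approach of~\cite{LSZ21,MS22}. Identify vertex sets with vectors in $\mathbb F_2^n$, and let $A_G$ and $L_G$ be the adjacency and Laplacian matrices. Checking one edge at a time shows that
\begin{align*}
e(x+y)-e(y)&\equiv e(x)+y^{\mathsf T}A_Gx\pmod2,\\
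\cut(x+y)-\cut(y)&\equiv\cut(x)+2y^{\mathsf T}L_Gx\pmod4.
\end{align*}
Put $M_G=A_G$ or $M_G=L_G$, according to the oracle. For a given $x$, we can prepare the state $2^{-n/2}\sum_y(-1)^{y^{\mathsf T}M_Gx}|y\rangle$, up to a global phase, with $O(1)$ queries. A Hadamard transform then returns $M_Gx$ modulo $2$.

Choose $X\in\mathbb F_2^{n\times m}$, with $m=O(\delta\log n)$, such that any $4\delta+1$ or fewer rows are linearly independent. A random matrix has this property with positive probability. We obtain $M_GX$ with $O(m)$ queries.

The symmetric difference of two distinct $\delta$-sparse graphs $G_1,G_2$ is $2\delta$-sparse, and so has a vertex of degree between $1$ and $4\delta$. The corresponding row of $M_{G_1}-M_{G_2}$ modulo $2$ has weight between $1$ and $4\delta+1$. Thus $M_{G_1}X\ne M_{G_2}X$, and our queries determine the whole graph.

\item \textbf{Part 2. Randomized edge-counting and cut queries.} Apers et al.~\cite[Theorem 1.2]{AEG22} find a spanning forest of any simple graph with zero error and $O(n)$ expected cut queries. Stopping after three times the expected bound gives error at most $1/3$. Also, $\cut(S)=e(V)-e(S)-e(V\setminus S)$.

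\item \textbf{Part 3. Vertex-neighborhood queries.} Run depth-first search, and let $S$ be the set of unvisited vertices. The query $\beta(u,S)$ tells whether the current vertex $u$ has an unvisited neighbor. If it does, binary search finds one with $O(\log n)$ queries. The total is $O(n\log n)$.\hfill$\Box$
\end{itemize}

\section{Two-party communication}\label{sec:comm}

Both proofs in this section use the following factorization.

\begin{thm}[Linial and Shraibman~\cite{LS09}]\label{thm:LS}
Suppose that a quantum protocol with prior entanglement exchanges $C\ge1$ qubits and accepts $(x,y)$ with probability $p(x,y)$. Then there are vectors $a(x)$ and $b(y)$, each of norm at most $B=2^{O(C)}$, such that $p(x,y)=\langle a(x),b(y)\rangle$ for all $x$ and $y$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:deletion}}

The parties can answer a cut query by exchanging two counts. The algorithm of~\cite{AEG22} therefore gives the upper bound of $O(n\log n)$ bits.

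For the lower bound we adapt the usual Fourier argument for XOR functions~\cite{LeeS09}. Apply Theorem~\ref{thm:LS} to a protocol for connectivity. Let $M=\binom n2$, and regard edge sets as $0/1$ vectors in $\mathbb Z_3^M$. Set $a(R)=b(R)=0$ whenever $R$ has a coordinate equal to $2$. For a $2$-regular graph $G$, define
\[
g(G)=2^{n-M}\sum_{R\in\mathbb Z_3^M}\langle a(R+G),b(R)\rangle.
\]
A term can be nonzero only if $R$ is an edge set disjoint from $G$. There are $2^{M-n}$ such sets. For each of them, $(R+G,R)$ is a valid input that defines $G$. Thus $g(G)$ is an average of acceptance probabilities on $G$, and Theorem~\ref{thm:switch} gives $\loc{g}\ge n^{\Omega(n)}$.

Now expand $a=\sum_\chi\hat a(\chi)\chi$ and $b=\sum_\chi\hat b(\chi)\chi$ in the characters of $\mathbb Z_3^M$. Then
\[
g(G)=2^{n-M}\,3^M\sum_\chi\langle\hat a(\chi),\hat b(\chi)\rangle\,\chi(G),
\]
and each $\chi$ is a local product. By Parseval's identity,
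\[
3^M\sum_\chi\|\hat a(\chi)\|^2=\sum_R\|a(R)\|^2\le2^MB^2,
\]
and likewise for $b$. The Cauchy--Schwarz inequality gives $\loc{g}\le2^nB^2$. Hence $C=\Omega(n\log n)$.

Finally, consider a stream that inserts $E_A$ and then deletes $E_B$. The parties can simulate $p$ passes by sending the memory of the algorithm at most $2p$ times. This gives the streaming bound.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:sizes}}

For the upper bound, Alice sends a spanning forest of $E_A$. The lower bound uses interleaved group products, studied by Gowers and Viola~\cite{GV19}. The estimate in Claim~\ref{clm:interleaved} follows Derksen and Viola~\cite{DV23}.

Choose an odd prime $r=\Theta(\sqrt n)$ with $3r^2+2r\le n$. Take $2r+1$ layers of $r$ vertices, and join consecutive layers by perfect matchings $\sigma_1,\tau_1,\ldots,\sigma_r,\tau_r\in S_r$. Alice holds the $\sigma_i$ and Bob holds the $\tau_i$. In both the first and the last layer, attach a fixed path with $i$ new vertices to vertex $i$. Leave all remaining vertices isolated.

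Put $\omega=\tau_r\sigma_r\cdots\tau_1\sigma_1$. The nontrivial components have sizes $2r+1+i+\omega(i)$. Let $W_{ij}=-1$ if $i+j$ is a quadratic nonresidue modulo $r$, and $W_{ij}=1$ otherwise. The multiset of sizes determines the sign
\[
\psi(\omega)=\prod_iW_{i,\omega(i)}.
\]

Let $\rho$ range over the irreducible real orthogonal representations of $S_r$. There are at most $2^r$ of them. With $d_\rho$ the dimension of $\rho$ and $\hat\psi(\rho)=\E_\omega\psi(\omega)\rho(\omega)$, Fourier inversion reads
\begin{equation}\label{eq:inversion}
\psi(\omega)=\sum_\rho d_\rho\sum_{i,j}\hat\psi(\rho)_{ij}\,\rho(\omega)_{ij}.
\end{equation}

\begin{clm}\label{clm:flat}
Every $\hat\psi(\rho)$ has operator norm at most $\eta=(2e/\sqrt r)^r$.
\end{clm}

\begin{proof}
The singular values of $W$ are the moduli of the unnormalized Fourier coefficients of one row. Quadratic Gauss sums have modulus $\sqrt r$, so $\|W\|\le\sqrt r+1\le2\sqrt r$. The matrix with entries $\psi(\omega'\omega^{-1})=\prod_iW_{\omega(i),\omega'(i)}$ is a submatrix of $W^{\otimes r}$. It is also a convolution matrix, with norm $r!\max_\rho\|\hat\psi(\rho)\|$. The claim follows from $r!\ge(r/e)^r$.
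\end{proof}

Let all $2r$ matchings be independent and uniform. Let $p$ be the probability, on a given input, that a protocol for the sizes leads to the answer $\psi(\omega)=1$.

\begin{clm}\label{clm:interleaved}
For all $\rho,i,j$ we have $|\E[p\,\rho(\omega)_{ij}]|\le\min(1,B^2d_\rho^{-r})$.
\end{clm}

\begin{proof}
The bound of $1$ is clear. Expanding the matrix product gives $\rho(\omega)_{ij}=\sum_If_I\,f'_I$, where $I$ lists the $2r-1$ inner indices. Here $f_I$ is a product of one entry from each $\rho(\sigma_k)$, and $f'_I$ is a product of one entry from each $\rho(\tau_k)$. Every inner index appears in both products. By Schur orthogonality, the $f_I$ are orthogonal and have $L^2$ norm $d_\rho^{-r/2}$, and the same holds for the $f'_I$. Theorem~\ref{thm:LS}, with the inequalities of Cauchy--Schwarz and Bessel, gives
\[
|\E[p\,\rho(\omega)_{ij}]|=\Big|\sum_I\big\langle\E[f_Ia],\E[f'_Ib]\big\rangle\Big|\le B^2d_\rho^{-r}.\qedhere
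\]
\end{proof}

Correctness gives $\E[(2p-1)\psi]\ge1/3$. Since $|\E\psi|\le\eta$, we have $\E[p\psi]\ge1/6-o(1)$. On the other hand, split~\eqref{eq:inversion} according to whether $d_\rho\le r^{r/10}$. For large $r$, Claims~\ref{clm:flat} and~\ref{clm:interleaved} yield
\[
\E[p\psi]\le2^r\,\eta\,r^{3r/10}+2^rB^2\,r^{-r(r-3)/10}.
\]
The first term tends to $0$. Hence $\log B=\Omega(r^2\log r)$, and $C=\Omega(n\log n)$.\hfill$\Box$

\section{Conclusion and future work}\label{sec:conclusion}

The oracle $\alpha_m$ counts components with $O(n)$ bits of answers. We showed that every local oracle needs $\Omega(n\log n)$ bits of answers for this task, and that quantum algorithms need $\Omega(n\log n)$ qubits of queries and answers. Small separators do not lower these bounds, since the hard graphs are unions of at most two cycles.

Our results leave two gaps. On general graphs, the lower bound of $\Omega(\log n)$ quantum cut queries matches the algorithms of~\cite{LSZ21,AL21} only up to a power. In the union model, the quantum communication complexity of connectivity still lies between $\Omega(n)$ and $O(n\log n)$. When each party holds a bipartite perfect matching, the connectivity matrix has rank $2^{O(n)}$~\cite{RS95}. Theorem~\ref{thm:LS} alone therefore cannot give a superlinear bound on those inputs, and a different method is needed for them.

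\end{document}
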